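# Tight Bounds on the Number of Graphs Needed to Represent the Graphoid Closure of a Few Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ur and Paz remarked that the graphoid closure (intersection axiom included) of two undirected graphs (UG's), or of two directed acyclic graphs (DAG's), may need exponentially many graphs for its representation. We determine the worst case up to a constant factor, when the representing set consists of UG's or of UG's and DAG's together. For two UG's on $n$ variables it is $\Theta(2^{n-2\sqrt n})$. For three UG's, or two DAG's, it is at least $2^{n-9}$, while $2^n$ UG's suffice for every graphoid. If only DAG's may be used in the representation, the same lower bounds hold, and the closure of two UG's never needs more than $O(n^2 2^{n-\sqrt n})$ of them.

## 1 Introduction

An independence relation that fits no single graph can be stored as a set of graphs, each holding some of its statements. Ur and Paz [10] showed that this can be expensive: about $2^{n/4}$ DAG's may be needed for one UG on $n$ vertices, and conversely. Their Remark 4.4 adds that pooling two UG's under the graphoid axioms can produce a relation needing exponentially many UG's, and likewise for DAG's. They state no rate of growth, and credit the case of UG's to earlier work, which we have not seen.

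This paper finds how far that remark can be strengthened. Two DAG's, or three UG's, can generate a graphoid that is within a constant factor of the hardest of all graphoids. The worst pair of UG's falls short of this by a factor of order exactly $2^{2\sqrt n}$.

The closest related work known to us concerns other ways of handling such closures. Shachter [9] derives statements by transforming sets of UG's, following Paz and Geiger. Paz, Geva and Studený [6] encode the closure of suitably nested UG's in an annotated graph. Li [4] proves that probabilistic implication from two DAG's is undecidable. We know of no earlier tight bound on the number of graphs needed for these closures.

## 2 Preliminaries and Basic Definitions

Throughout, $V$ is a set of $n$ variables and juxtaposition denotes union. A *triplet* $(X,Z,Y)$ consists of disjoint subsets of $V$ with $X,Y\ne\emptyset$. Its *support* is $XZY$.

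### 2.1 Graphoids

A *graphoid* is a set $I$ of triplets closed under the following rules.

- Symmetry: $(X,Z,Y)\to(Y,Z,X)$.
- Decomposition: $(X,Z,YY')\to(X,Z,Y)$.
- Weak union: $(X,Z,YY')\to(X,ZY',Y)$.
- Contraction: $(X,Z,Y)\wedge(X,ZY,Y')\to(X,Z,YY')$.
- Intersection: $(X,ZY',Y)\wedge(X,ZY,Y')\to(X,Z,YY')$.

For distinct $u,v\in T$, write $u\perp_T v$ when $(u,T-\{u,v\},v)\in I$. The next two lemmas are standard [7, 8]. The use of such elementary statements follows Matúš [5].

**Lemma 1:** A triplet $(X,Z,Y)$ with support $T$ is in $I$ iff $x\perp_T y$ for all $x\in X$ and $y\in Y$.

**Proof:** Necessity follows from weak union and symmetry. For sufficiency, repeated intersection gives $(x,Z(X-x),Y)$ for each $x\in X$. Repeated intersection on the other side then gives $(X,Z,Y)$. □

**Lemma 2:** Let $u,v,c\in T$ be distinct, with $c\perp_T u$ or $c\perp_T v$. Then $u\perp_T v$ iff $u\perp_{T-c}v$.

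**Proof:** Put $K=T-\{u,v,c\}$ and assume $(u,Kv,c)\in I$. From $(u,Kc,v)$ we get $(u,K,vc)$ by intersection. From $(u,K,v)$ we get the same triplet by contraction. That triplet implies both statements. □

We refer to an application of Lemma 2 as *switching* $c$ into or out of the support.

### 2.2 Representation by Sets of Graphs

A graph may have any subset of $V$ as its vertex set, and it represents only triplets over its vertices. A UG represents $(X,Z,Y)$ if every path from $X$ to $Y$ meets $Z$.

For a DAG we use the test of Lauritzen et al. [3], which is equivalent to $d$-separation. Restrict the DAG to $XZY$ and its ancestors, join any two parents of a common child, drop the directions, and apply the UG criterion to this *moral graph*. A set containing all its ancestors is *ancestral*.

A graph is *sound* for a set $M$ of triplets if all the triplets it represents lie in $M$. A set of graphs *represents* $M$ if all its members are sound and each triplet of $M$ is represented in some member. The *closure* of some graphs is the least graphoid containing their triplets.

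We use the following theorem of Verma and Pearl [11]. Order the vertices of a DAG so that parents precede children. If a graphoid contains $(v,\text{parents of }v,\text{other predecessors of }v)$ whenever the last set is nonempty, then the DAG is sound for it.

**Lemma 3** (Pearl and Paz [7])**:** A UG on $T$ whose nonadjacent pairs all satisfy $u\perp_T v$ is sound for the graphoid $I$. Hence every graphoid is represented by at most $2^n$ UG's.

**Proof:** A represented triplet $(X,Z,Y)$ extends to a partition $(X^*,Z,Y^*)$ of $T$ with no edge between $X^*$ and $Y^*$. Apply Lemma 1 and decomposition. For the second claim, take for each $T$ the UG whose nonadjacent pairs are exactly those with $u\perp_T v$. □

Call $(X,Z,Y)\in M$ *maximal* in $M$ if for no $v\notin XZY$ is $(Xv,Z,Y)$ or $(X,Z,Yv)$ in $M$. As in [10], our lower bounds come from triplets no two of which fit in one graph.

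**Lemma 4:** Let $(X,S,Y)$ and $(X,S',Y)$ be distinct maximal triplets of $M$. No UG or DAG that is sound for $M$ represents both.

**Proof:** Put $T=XSY$ and assume $S'\not\subseteq S$. In a UG representing $(X,S,Y)$, no vertex is joined to both $X$ and $Y$ by paths avoiding $S$. Any vertex outside $T$ can therefore be added to one side. A sound UG must thus have vertex set exactly $T$, and it cannot represent $(X,S',Y)$.

Now suppose a sound DAG represents both triplets. The same argument, applied to the moral graphs, shows that $T$ and $XS'Y$ are ancestral. Let $v$ be the first vertex of $S'-S$ in an order with parents before children. Its parents lie in $T$.

Since $(X,S',Y)$ is represented, $v$ does not have parents in both $X$ and $Y$. Say it has none in $Y$. Then $Tv$ is ancestral, and its moral graph has no edge between $Xv$ and $Y$. So $(Xv,S,Y)$ is represented, contrary to maximality. □

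### 2.3 Probabilistic Distributions

Let $I(P)$ be the set of conditional independences of a distribution $P$. If $P$ is strictly positive, $I(P)$ is a graphoid [7]. A graph is sound for $I(P)$ if the marginal of $P$ on its vertices factorizes according to it [3].

We build distributions by the product construction (cf. Geiger and Pearl [1]). Take mutually independent groups of random bits and assign each bit to a variable. The value of a variable is the tuple of its bits. Two facts will be used.

- If every group factorizes according to a graph, so does $P$.
- A triplet that fails within one group fails in $P$, because conditional mutual information is additive over the groups.

## 3 Comparison between Closures of UG's and Closures of DAG's

The result of this section is the following.

**Theorem.**

(a) For $n\ge2$ there are two UG's on $n$ variables whose closure needs at least $2^{n-2\sqrt n}$ graphs, even if UG's and DAG's may be mixed.

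(b) The closure of any two UG's on $n$ variables is represented by at most $32\cdot2^{n-2\sqrt n}$ UG's. It is also represented by $O(n^22^{n-\sqrt n})$ DAG's.

(c) For $n\ge10$ there are three UG's on $n$ variables whose closure needs at least $2^{n-9}$ graphs, even if UG's and DAG's may be mixed. There are also two DAG's with this property.

The three parts are proved in Sections 3.1, 3.2 and 3.3 respectively.

### 3.1 The UG's $Q_1(n)$ and $Q_2(n)$

Put $w=\lceil2\sqrt n\rceil-1$. Partition $V$ into sets $X,Y,A$ of sizes $\lfloor w/2\rfloor$, $\lceil w/2\rceil$ and $n-w$. Since $(w+2)^2\ge4(n+1)$, we have $|X||Y|=\lfloor w^2/4\rfloor\ge|A|$. We can therefore give the elements $a\in A$ distinct pairs $(x_a,y_a)\in X\times Y$.

- $Q_1(n)$ has vertex set $V$ and the edges $ax_a$ and $ay_a$ for $a\in A$.
- $Q_2(n)$ has vertex set $XY$ and no edges.

Let $I$ be their closure.

**Lemma 5:** For every $S\subseteq A$, the triplet $(X,S,Y)$ is a maximal triplet of $I$.

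**Proof:** Fix $x\in X$ and $y\in Y$. We have $x\perp_V y$ from $Q_1$ and $x\perp_{XY}y$ from $Q_2$. At most one vertex of $A$ is adjacent to both $x$ and $y$. Start from whichever of the two supports agrees with $XSY$ on that vertex.

Every other $a\in A$ is separated in $Q_1$ from one of $x,y$ by the rest of $XY$, so it can be switched. Hence $x\perp_{XSY}y$, and Lemma 1 gives $(X,S,Y)\in I$.

For maximality, give the two ends of each edge of $Q_1$ a group of two fair bits that agree with probability $3/4$. The resulting distribution $P$ is strictly positive, and both graphs are sound for $I(P)$. Thus $I\subseteq I(P)$. Given $S$, each $a\in A-S$ depends on $x_a$ and on $y_a$. So $a$ can be added to neither side, even in $I(P)$. □

**Corollary 6:** Every set of UG's and DAG's representing $I$ has at least $2^{n-w}\ge2^{n-2\sqrt n}$ members.

**Proof:** Combine Lemmas 4 and 5. □

### 3.2 Two Arbitrary UG's

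Let $G_1,G_2$ be UG's on $V_1,V_2\subseteq V$, with closure $I$. Put $W=V_1\cap V_2$ and $w=|W|$. We first describe $I$ explicitly, in the spirit of [6], and then count.

For $k=1,2$, the *blocks* of $G_k$ are the connected components of $G_k-W$. For distinct $u,v\in W$, let $B_k(uv)$ be the set of blocks of $G_k$ adjacent to both $u$ and $v$. The pair $uv$ is *free* if, for at least one $k$, it is not an edge of $G_k$ and $B_k(uv)=\emptyset$. Every free pair satisfies $u\perp_W v$.

A set is *$k$-regular* if it is the union of $W$ and some blocks of $G_k$. For $T\subseteq V_k$, let $\langle T\rangle$ be the least $k$-regular set containing $T$.

For a $k$-regular $U$, define a UG $F_k(U)$ on $U$. Its edges with an end in $U-W$ are those of $G_k$. Two vertices $u,v\in W$ are joined unless

- (α) $uv$ is not an edge of $G_k$, and every block of $B_k(uv)$ lies in $U$; or
- (β) $uv$ is free, and no block of $B_k(uv)$ lies in $U$.

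Three properties of these graphs will be used.

1. $F_1(W)=F_2(W)$, and $F_k(V_k)$ is a spanning subgraph of $G_k$.
2. Whether $u,v\in W$ are joined in $F_k(U)$ depends on $U$ only through which blocks of $B_k(uv)$ it contains.
3. If $U\subseteq U'$ are $k$-regular, the ends of any edge of $F_k(U)$ are connected in $F_k(U')$ by a path with interior in $U'-U$.

The first two are immediate. For the third, property 2 shows that an edge $uv$ can disappear only if a block of $B_k(uv)$ lies in $U'-U$. That block supplies the path.

**Lemma 7:** The graphs $F_k(U)$ together represent $I$.

**Proof:** We first check soundness, using Lemma 3. If $u,v$ are nonadjacent in $F_k(U)$ and either one of them lies outside $W$ or (α) holds, then $G_k$ itself gives $u\perp_U v$.

If (β) holds, start from $u\perp_W v$ and switch in the vertices $c\in U-W$ one at a time. This is allowed because the block of $c$ is nonadjacent to one of $u,v$, so the rest of $W$ separates $c$ from that vertex in $G_k$.

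Let $J$ be the set of triplets represented in the graphs $F_k(U)$. By property 1 it contains the triplets of $G_1$ and $G_2$, so it remains to show that $J$ is a graphoid.

By properties 1 and 3, a triplet with support $T\subseteq V_k$ is in $J$ iff it is represented in $F_k(\langle T\rangle)$. Each UG represents a graphoid. Hence $J$ obeys the three rules with one premise. It also obeys intersection, whose premises have equal supports.

For contraction, let $(X,Z,Y)$ and $(X,ZY,Y')$ be in $J$, with $XZYY'\subseteq V_k$. Put $U=\langle XZY\rangle$ and $U'=\langle XZYY'\rangle$. Let $C$ be the set of vertices reachable from $X$ in $F_k(U')-ZY$. The second premise gives $C\cap Y'=\emptyset$. Every block in $U'-U$ is connected, avoids $ZY$ and meets $Y'$. Such a block therefore neither meets $C$ nor is adjacent to it.

Suppose $F_k(U')$ has a path from $X$ to $YY'$ avoiding $Z$, and stop the path at its first vertex in $YY'$. That vertex must be in $Y$, and all earlier vertices are in $C$. So the path lies in $U$, and no block in $U'-U$ is adjacent to both ends of one of its edges. By property 2 it is a path of $F_k(U)$, contradicting the first premise. Thus $(X,Z,YY')\in J$. □

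**Lemma 8:** Let $(X,Z,Y)$ be a maximal triplet of $I$, with support $U$. Then for some $k$ the set $U$ is $k$-regular and $F_k(U)$ represents the triplet. Moreover, there is a set $E\subseteq(X\cap W)\times(Y\cap W)$ such that the blocks of $G_k$ outside $U$ are exactly the members of $\bigcup_{xy\in E}B_k(xy)$.

**Proof:** Some $F_k(U')$ represents the triplet, and $U'=U$ as in the proof of Lemma 4.

Let $K$ be a block outside $U$. If $K$ were not adjacent to $Y$, property 2 would show that $F_k(UK)$ represents $(XK,Z,Y)$, contrary to maximality. The same applies to $X$. Hence $K\in B_k(xy)$ for some $x\in X\cap W$ and $y\in Y\cap W$.

These two vertices are not joined in $F_k(U)$, and (α) fails because of $K$. So (β) holds, and every block of $B_k(xy)$ is outside $U$. Let $E$ consist of one such pair for each $K$. □

Every triplet of $I$ extends to a maximal one by enlarging its sides. Sound graphs that cover the maximal triplets therefore represent $I$.

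**Corollary 9:** At most $32\cdot2^{n-2\sqrt n}$ UG's are needed to represent $I$.

**Proof:** Fix $k$ and count the sets $U$ of Lemma 8. There are at most $2^{n-w}$, since each contains $W$. There are also at most $2^{w+w^2/4}$, since each is determined by a bipartite graph on $W$.

If $w\ge2\sqrt n-4$, the first bound is at most $16\cdot 2^{n-2\sqrt n}$. Otherwise
$$w+w^2/4=(w/2+1)^2-1<(\sqrt n-1)^2-1=n-2\sqrt n .$$
Now add the counts for $k=1,2$. □

**Corollary 10:** $O(n^22^{n-\sqrt n})$ DAG's suffice to represent $I$.

**Proof:** For $R\subseteq V_k$ we define a DAG $D_k(R)$ on $V_k$. Its *pieces* are the components of $F_k(\langle R\rangle)-R$ and the blocks outside $\langle R\rangle$. The *boundary* of a piece is its set of outside neighbours, in $F_k(\langle R\rangle)$ or in $G_k$ respectively.

List $R$ first, then the components, then the blocks. The parents of a vertex of $R$ are all earlier vertices. The parents of a vertex in a piece are the boundary and the earlier vertices of that piece. The triplets required by the Verma–Pearl theorem are represented in $F_k(\langle R\rangle)$ or in $G_k$, so $D_k(R)$ is sound.

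Let $(X,Z,Y)$, $U$ and $k$ be as in Lemma 8. We claim that $D_k(R)$ represents the triplet whenever $Z\subseteq R\subseteq ZY$.

The set $U$ contains $\langle R\rangle$ and is ancestral. No edge of $F_k(U)$ joins $X$ to $Y$, and by property 3 no edge of $F_k(\langle R\rangle)$ does. A piece inside $U$ is connected and avoids $Z$. It thus lies in one of $X,Y$, and its boundary avoids the other. Also, $R$ avoids $X$. So the moral graph of $U$ has no edge from $X$ to $Y$, which proves the claim.

Let $n$ be large and put $s=\lfloor\sqrt n-\log_2n\rfloor-1$. A maximal triplet is determined by $k,X,Y,E$. The number with $|X|,|Y|\le s$ is therefore at most
$$2n^{2s}2^{s^2}\le2\cdot2^{(\sqrt n-1)^2}.$$
Cover each of these by its own $D_k(Z)$.

For the others we may assume $|Y|>s$, by symmetry. A uniformly random $R\subseteq V_k$ satisfies $Z\subseteq R\subseteq ZY$ with probability at least $2^{s-n}$. Draw $2n2^{n-s}$ independent sets for each $k$. A given triplet is missed with probability at most $e^{-2n}<4^{-n}$, and there are at most $4^n$ triplets. So some outcome covers them all, using $4n2^{n-s}\le16n^22^{n-\sqrt n}$ DAG's. □

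### 3.3 The UG's $L(n),L_0(n),L_1(n)$ and the DAG's $D_0(n),D_1(n)$

Put $m=n-9$. The variables are a *line* $v_0,\dots,v_m$ and a set $H$ of eight *hubs* $h_{j,\varepsilon}$, where $j$ is taken modulo 4 and $\varepsilon\in\{0,1\}$. Let $X$ consist of the hubs with even $j$, and $Y$ of those with odd $j$. The *line neighbours* of $v_i$ are those of $v_{i-1},v_{i+1}$ that exist. Put
$$\Gamma_\varepsilon(i)=\{h_{i,0},\,h_{i,1},\,h_{i-1,\varepsilon}\},\qquad H_p=H\cup\{v_i: i\equiv p \bmod 2\}\quad(p=0,1).$$

- The UG $L(n)$, on $V$, joins each $v_i$ to its line neighbours and to $\Gamma_1(i)$.
- The UG $L_p(n)$, on $H_p$, joins each of its line vertices $v_i$ to $\Gamma_0(i)$.
- In the DAG $D_p(n)$, on $V$, the hubs have no parents. The parents of $v_i\in H_p$ are $\Gamma_0(i)$. The parents of $v_i\notin H_p$ are $\Gamma_1(i)$ and its line neighbours.

Let $I$ be either the closure of the three UG's or the closure of the two DAG's. All supports $T$ considered below contain $H$. The *state* of $v_i$ is 1 if $v_i\in T$, and 0 otherwise.

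We shall show that each pair in $X\times Y$ can reach every such support by switching. Different pairs are barred from different switches, and this keeps the resulting triplets maximal. The device of allowing a switch only for one state of the preceding site is borrowed from the East model of statistical physics [2].

**Lemma 11:** If $j\ge i+2$ and $v_i,v_j\in T$, then $v_i\perp_T v_j$.

**Proof:** Consider the DAG's first. The hubs have no parents and are conditioned on, so they block all paths except the one along the line. On that path, $v_{i+1}$ is a tail-to-tail vertex in one DAG and a childless head-to-head vertex in the other. Whatever its state, it blocks the path in one of the two.

For the UG's, use induction on $j-i$. If $T$ contains a line vertex strictly between $v_i$ and $v_j$, the statement is represented in $L$. Suppose it contains none.

If $j=i+2$, the statement holds with support $H_p$ for $p\equiv i$, by $L_p$. The case already treated lets us switch any $v_l$ with $l<i$, since $v_i$ lies between $v_l$ and $v_j$. Likewise we can switch any $v_l$ with $l>j$. These switches lead from $H_p$ to $T$.

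If $j>i+2$, put $T'=Tv_{i+1}$. Then $v_i\perp_{T'}v_j$ by the first case, and $v_{i+1}\perp_{T'}v_j$ by induction. Switch out $v_{i+1}$. □

**Lemma 12:** Let $h=h_{j,\varepsilon}$ and $v_i\in T$. Then $h\perp_T v_i$ in each of the following cases, the congruences being modulo 4.

1. $i\equiv j+3$.
2. $i\equiv j+2$.
3. $i\equiv j+1$, and either $i=0$ or $v_{i-1}$ has state $1-\varepsilon$.

**Proof:** By Lemmas 2 and 11, the truth of $h\perp_T v_i$ depends only on the states of the line neighbours of $v_i$.

Let $p\equiv i \bmod 2$. If $h\notin\Gamma_0(i)$, the statement holds with support $H_p$, by $L_p$ or by $D_p$. If $h\notin\Gamma_1(i)$, it holds with support $V$, by $L$ or by $D_{1-p}$. Therefore, for every $i$ and $\delta\in\{0,1\}$:

(∗) If $h\notin\Gamma_\delta(i)$ and all line neighbours of $v_i$ have state $\delta$, then $h\perp_T v_i$.

In cases 1 and 2, $h$ belongs to neither $\Gamma_0(i)$ nor $\Gamma_1(i)$. It then suffices to be able to switch one of the line neighbours, when there are two.

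In case 1 we may assume that $v_{i-2}$, if it exists, has state 1, since its state is irrelevant. All line neighbours of $v_{i-1}$ then have state 1, and $h\notin\Gamma_1(i-1)$. So (∗), applied to $v_{i-1}$, allows us to switch $v_{i-1}$.

In case 2, case 1 allows us to switch $v_{i+1}$.

In case 3, case 2 allows us to give $v_{i+1}$, if it exists, the state $1-\varepsilon$. Since $h\notin\Gamma_{1-\varepsilon}(i)$, (∗) applies. □

**Lemma 13:** $(X,S,Y)\in I$ for every subset $S$ of the line.

**Proof:** A hub of $X$ and a hub of $Y$ can be written, in some order, as $g=h_{j,\varepsilon}$ and $h=h_{j+1,\delta}$. Consider the statement $g\perp_T h$.

By Lemma 12, $v_i$ can always be switched if $i\equiv j+2$ or $i\equiv j+3$, using $g$. It can always be switched if $i\equiv j$, using $h$. If $i\equiv j+1$, first give $v_{i-1}$ (if it exists) the state $1-\varepsilon$, then switch $v_i$ using $g$, and then restore $v_{i-1}$.

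Hence the truth of $g\perp_T h$ does not depend on $T\supseteq H$. For the UG's it holds with $T=V$, and for the DAG's it holds with $T=H$. Now apply Lemma 1. □

**Lemma 14:** If $v_0\in S$, then $(X,S,Y)$ is maximal in $I$.

**Proof:** For each $0\le i\le m$ and $\varepsilon\in\{0,1\}$, take a group of three bits $a,b,c$. Assign them to $h_{i,\varepsilon},v_i,v_{i+1}$ respectively, discarding $c$ when $i=m$.

- For $\varepsilon=0$, the bit $b$ is fair, and $a$ and $c$ independently agree with it with probability $3/4$. Then $a$ and $c$ are dependent, but independent given $b$. Also, $a$ and $b$ are dependent whether or not $c$ is given.
- For $\varepsilon=1$, the bits $a,c$ are fair and independent, and $\Pr(b=1\mid a,c)=(1+a+c)/4$. Then $a$ and $c$ are dependent given $b$, since $1\cdot3\ne2\cdot2$.

The resulting distribution $P$ is strictly positive. The table shows the subgraph that each of our five graphs induces on the variables of group $(i,\varepsilon)$. (For $i=m$, delete $c$.)

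| Graph | $\varepsilon=0$ | $\varepsilon=1$ |
|---|---|---|
| $L$ | $a-b-c$ | complete |
| $L_p$, $p\equiv i$ | $a-b$ | $a-b$ |
| $L_p$, $p\not\equiv i$ | $a-c$ | $a,c$ with no edge |
| $D_p$, $p\equiv i$ | $a\to b\to c$ | complete |
| $D_p$, $p\not\equiv i$ | complete | $a\to b\leftarrow c$ |

In every entry, the distribution of the bits present factorizes according to the subgraph. So all five graphs are sound for $I(P)$, and $I\subseteq I(P)$.

Let $v_i\notin S$, so that $i\ge1$. Let $\varepsilon=1$ if $v_{i-1}\in S$, and $\varepsilon=0$ otherwise. Given $S$, the variable $v_i$ depends on $h_{i,0}$ through group $(i,0)$. It also depends on $h_{i-1,\varepsilon}$ through group $(i-1,\varepsilon)$. One of these hubs is in $X$ and the other is in $Y$. So $v_i$ can be added to neither side, even in $I(P)$. □

**Corollary 15:** Every set of UG's and DAG's representing $I$ has at least $2^{n-9}$ members.

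**Proof:** There are $2^m$ subsets of the line containing $v_0$. Apply Lemmas 4, 13 and 14. □

## 4 Remarks

**Remark 4.1** Together with Lemma 3, the Theorem gives the worst-case number of UG's needed for the closure of $k$ UG's, for every $k$. It is $1$ for $k=1$, $\Theta(2^{n-2\sqrt n})$ for $k=2$, and $\Theta(2^n)$ for $k\ge3$. For the closure of $k$ DAG's it is $\Theta(2^n)$ from $k=2$ on. Admitting DAG's alongside UG's in the representation changes none of these orders.

**Remark 4.2** The lower bounds are not caused by the incompleteness of the graphoid axioms. In Lemmas 5 and 14 the triplets are maximal in $I(P)$, so Corollaries 6 and 15 hold for every $M$ with $I\subseteq M\subseteq I(P)$. One such $M$ is the set of all triplets that the given graphs imply for strictly positive distributions.

**Remark 4.3** Remarks 4.2 and 4.3 of [10] exhibit at most $n$ triplets whose closure needs about $2^{n/4}$ UG's, and fewer than $n^2$ triplets whose closure needs about $2^{n/4}$ DAG's. By the Verma–Pearl theorem, the closure of $D_0(n)$ and $D_1(n)$ is generated by at most $2n$ triplets, each with at most five conditioning variables. This one set needs $2^{n-9}$ graphs in either mode.

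**Remark 4.4** Our bounds are not shown to be tight when only DAG's may be used in the representation. For two UG's, the worst case then lies between $2^{n-2\sqrt n}$ and $O(n^22^{n-\sqrt n})$. For three UG's or two DAG's we prove only the lower bound. The derivations use the intersection axiom, and no claim is made about closures without it.
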